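# NONLINEAR ICA IN POLYNOMIAL TIME USING POLYNOMIAL FLOWS AND SOURCE ENERGIES OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinear ICA asks for the independent sources behind a nonlinear mixture. Its theory says when the data determine the sources, but usually leaves their computation to a nonconvex search. We give an algorithm with a worst-case guarantee. We assume that the mixing function, its inverse and the source log-densities are polynomials of fixed degree. Such mixing functions preserve volume up to a constant, and include additive coupling flows with polynomial couplings. The algorithm recovers the sources with time and samples polynomial in the dimension, the inverse accuracy and a condition number. One class of data suffices if at most one source is Gaussian. Otherwise it suffices to add a second class with uncorrelated sources, bounded moments and distinct variance ratios. The result extends to polynomial embeddings with a polynomial left inverse, provided that the second class also has independent sources with polynomial log-densities and is broader in every source. Finally, the exponent of the inverse accuracy must grow at least linearly with the degree of the mixing function.

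## 1 INTRODUCTION

Linear independent component analysis (ICA) has both an identifiability theorem (Comon, 1994) and polynomial-time algorithms (Frieze et al., 1996; Arora et al., 2012). Nonlinear ICA now has many theorems of the first kind (Hyvärinen et al., 2019; Khemakhem et al., 2020; Kivva et al., 2022). They show that a model which fits the data distribution exactly has the right latent variables. They do not show how to find such a model efficiently.

Following the experiments of Sorrenson et al. (2020), Yang et al. (2022) proposed that a volume-preserving mixing function can be inverted using only two classes of data. In their view, volume preservation reduces the ambiguity to a rotation, and the second class removes the rotation. Their estimator is a flow trained by gradient descent.

In this work, we show that volume preservation has a computational benefit. It removes the Jacobian term from the likelihood, so the log-density of the data is the log-density of the sources written in other coordinates. For a polynomial flow with Gaussian sources, the negative log-density is, up to a constant, a polynomial sum of squares. Its decomposition into squares is unique up to rotation, so a semidefinite program finds the sources. We make this argument stable under sampling error and extend it to non-Gaussian sources and to manifolds. **We prove three results**, each for mixing functions and source log-densities that are polynomials of fixed degree with bounded condition number:

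1) If the mixing function has a polynomial inverse of fixed degree, the sources can be recovered in polynomial time. This needs one class if at most one source is Gaussian, and otherwise a second class with uncorrelated sources, bounded moments and distinct variance ratios. We assume no genericity, sparsity or knowledge of an architecture. To our knowledge, no polynomial-time algorithm was known for this family, even for Gaussian sources.

2) If the mixing function is an embedding with a polynomial left inverse of fixed degree, the sources and their number can be recovered in polynomial time from two classes. Here the variance ratios must be distinct and one class must be broader in every source. Volume preservation is not needed.

3) At even degree $D\ge4$, accuracy $\varepsilon$ in the two-class problem of 1) requires order $\varepsilon^{-2(D-1)}$ samples, already for three sources. When the first class is Gaussian, our upper bound has order $\varepsilon^{-O(D^2)}$.

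## 2 BACKGROUNDS

In this section, we explain why some restriction beyond volume preservation is needed, and then review the closest results.

### 2.1 The Two-Class Problem

We observe $x=f(s)\in\mathbb R^d$ together with a class label $u$. The sources $s\in\mathbb R^n$ have a distribution that depends on $u$, and the mixing function $f$ does not. Yang et al. (2022) consider two concentric Gaussian classes with distinct variance ratios and a smooth volume-preserving $f$.

These conditions do not determine the sources. Take $n=3$ and the classes $N(0,\mathrm{Id})$ and $N(0,\Lambda)$, where $\Lambda$ is diagonal with distinct entries. The vector field $w(s)=s\times\Lambda^{-1}s$ of Euler's rigid body has zero divergence and is orthogonal to $s$ and $\Lambda^{-1}s$. Its flow therefore exists for all times and preserves volume and both classes. Since $w_1$ is a nonzero multiple of $s_2s_3$, the flow mixes the sources at small nonzero times.

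Thus Theorems 1 and 2 of Yang et al. fail as stated for $n\ge3$. Their proof places both the image of the expansion point and the common mean at the origin, which is possible at only one point. We do not use those theorems. We show that their conclusion holds, and can be reached efficiently, for polynomial flows.

### 2.2 Existing Results on Identification and Computation

The general theorems of Hyvärinen et al. (2019) and Khemakhem et al. (2020) use a number of classes that grows with $n$. Restricting $f$ can make one class sufficient (Buchholz et al., 2022; Kivva et al., 2022). A constant number of Gaussian environments can determine the support of the Jacobian at one point (Montagna, 2025). None of these works gives a polynomial-time guarantee for recovering the sources.

The closest algorithmic result is that of Chen et al. (2022), who learn homogeneous polynomial transformations of a Gaussian up to rotation. They treat randomly perturbed instances with many more outputs than sources: quadratic maps with $n=\tilde O(\sqrt d)$, and odd-degree maps of bounded tensor rank. Their maps need not be invertible, and they prove an exponential lower bound for worst-case instances. Ahuja et al. (2023) identify polynomial decoders under weak distributional assumptions, but require $d\ge\binom{n+D}{D}$. Neither result covers nonlinear flows, where $d=n$. Pabbaraju et al. (2023) show that score matching (Hyvärinen, 2005) efficiently estimates a family of polynomial log-densities. This yields a density but no latent variables.

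We use several known ideas. These are score matching, semidefinite programming for sums of squares (Parrilo, 2003), the restriction that a Newton polytope imposes on the squares (Reznick, 1978), and the objective of maximum variance unfolding (Weinberger & Saul, 2006). The last step of our algorithm is standard linear ICA, using either two covariances (Pham & Cardoso, 2001) or a Hessian of the log-density (Lin, 1998). The new part is a stable reduction from the nonlinear problem to the linear one.

## 3 THE POLYNOMIAL ICA FRAMEWORK

Fix an integer $D\ge1$ and an even integer $r\ge2$. The number $\kappa\ge2$ is a condition number and may grow with the dimension. For a scalar or vector polynomial $h$, let $\|h\|$ be the Euclidean norm of its coefficients.

### 3.1 Definition of the Generative Model

We assume that there are polynomial maps $f:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^n$ with

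$$g\circ f=\mathrm{id},\qquad \deg f,\ \deg g\le D,\qquad \|f\|,\ \|g\|\le\kappa. \tag{1}$$

Suppose that $d=n$. The polynomials $\det J_f$ and $(\det J_g)\circ f$ have product 1, so $\det J_f$ is a nonzero constant. The polynomial identity $f\circ g=\mathrm{id}$ holds on the open set $f(\mathbb R^n)$, and hence everywhere. Thus $f$ is a bijection that preserves volume up to a constant factor.

Examples include all compositions of invertible affine maps with $\ell$ additive coupling layers (Dinh et al., 2014) whose couplings are polynomials of degree $a$, where one can take $D=a^\ell$. There are also examples with no decomposition into such layers (Shestakov & Umirbaev, 2004).

Call a univariate polynomial **coercive** if its degree is even and lies in $[2,r]$, its norm is at most $\kappa$, and its leading coefficient is at least $1/\kappa$. Call class $u$ **regular** if

$$p(s\mid u)\propto e^{-V^{(u)}(s)},\qquad V^{(u)}(s)=\sum_{i=1}^nV_i^{(u)}(s_i), \tag{2}$$

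with every $V^{(u)}_i$ coercive. These *energies* are unknown and may have different degrees. They allow Gaussian, skewed and multimodal sources.

We write $\mathbb E_u$ for expectation in class $u$. **Class 1 is always assumed regular**, and we fix the location and scale of the sources by $\mathbb E_1s_i=0$ and $\mathbb E_1s_i^2=1$. The variance $\lambda_i$ of $s_i$ in class 2 is then its variance ratio.

### 3.2 Definition of the Estimating Model

An estimating function $\hat g:\mathbb R^d\to\mathbb R^n$ **recovers the sources to accuracy $\varepsilon$** if

$$\mathbb E_1|\hat g(x)-Ps|^2\le\varepsilon^2 \tag{3}$$

for a signed permutation matrix $P$. It recovers them **up to rotation** if Eq. 3 holds for an orthogonal $P$.

An algorithm receives $D,r,\kappa$, numbers $\varepsilon,\delta\in(0,1/2)$, and independent samples from the available classes. We call it **efficient** if it succeeds with probability at least $1-\delta$ using at most $(d\kappa/(\varepsilon\delta))^C$ samples and time, where $C$ depends only on $D$ and $r$.

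## 4 THEORETICAL ANALYSIS

Our main result concerns flows.

**Theorem 1 (volume-preserving mixing).** *Assume Eq. 1 with $d=n$, and let class 1 be regular and standardized. An efficient algorithm recovers the sources up to rotation from class 1 alone. An efficient algorithm recovers the sources themselves under either of the following conditions:*

*(i) At most one source is Gaussian in class 1.*

*(ii) A second class is available in which the sources are uncorrelated, $\max_i\mathbb E_2|s_i|^{4D^2}\le\kappa$, and $|\lambda_i-\lambda_j|\ge1/\kappa$ for all $i\ne j$.*

**Remarks.** The proof is in Appendix A. Condition (i) is necessary when there is one class, since two Gaussian sources can be rotated. The separation in (ii) is a quantitative form of the variance condition of Yang et al. They ask whether their assumption of a common mean can be removed. For polynomial flows it can, and the samples from the two classes need not overlap.

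The idea is clearest for Gaussian sources and exact data. The density of $x$ is then proportional to $e^{-|g(x)|^2/2}$. Suppose that $|g|^2=\sum_jk_j^2$ for any polynomials $k_j$. Composing with $f$ gives

$$|s|^2=\sum_jk_j(f(s))^2 .$$

Each $k_j\circ f$ is a polynomial bounded by $|s|$, so it is linear. Hence $k=Lg$ with $L^\top L=\mathrm{Id}$. In other words, *$|g|^2$ has exactly one positive semidefinite Gram matrix, and factoring it gives the sources up to rotation.* No constraint on rank or invertibility has to be imposed.

For data on a manifold, the log-ratio of two classes can take the place of the log-density.

**Theorem 2 (mixing into a manifold).** *Assume Eq. 1 with $n\le d$ unknown. Let both classes be regular, with class 1 standardized. Suppose that every $V_i^{(1)}-V_i^{(2)}$ is coercive and that $|\lambda_i-\lambda_j|\ge1/\kappa$ for all $i\ne j$. Then an efficient algorithm finds $n$ and recovers the sources.*

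For Gaussian classes, these conditions ask that the variance ratios be distinct and larger than 1, with margins controlled by $\kappa$. The means may differ.

Although the mixing function has finitely many parameters, the parametric rate is not attainable.

**Theorem 3 (the exponent depends on the degree).** *Let $n=d=3$, $r=2$, and let $D\ge4$ be even. There are $\kappa$ and $c>0$, depending only on $D$, such that the following holds for $\varepsilon<c$. If an estimator recovers the sources up to rotation to accuracy $\varepsilon$, with probability at least $2/3$, in every model of Theorem 1(ii), then it needs at least $c\,\varepsilon^{-2(D-1)}$ samples.*

The proof is in Appendix B. For $r=2$ and fixed $d,\kappa,\delta$, our algorithm for Theorem 1(ii) uses at most a constant times $\varepsilon^{-96D^2}$ samples. The optimal exponent therefore grows at least linearly and at most quadratically in $D$.

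## 5 METHODOLOGY

Put $q=3rD^4$. The algorithm sees only estimated moments. These are linear functionals $\hat{\mathbb E}_u$ with $\hat{\mathbb E}_u1=1$ and

$$|\hat{\mathbb E}_ux^\alpha-\mathbb E_ux^\alpha|\le\eta\qquad(|\alpha|\le2q). \tag{4}$$

In Theorem 1, class 2 is used only for $|\alpha|\le2D$. To test whether a polynomial $h$ of degree at most $3rD^2$ nearly vanishes on the data, we use

$$|h|_*=\max_{|\alpha|\le q}|\hat{\mathbb E}_1[h(x)x^\alpha]|.$$

A bound on $|h|_*$ is a list of linear inequalities in the coefficients of $h$.

**Step 1: estimate an energy.** Let $W=V^{(1)}$ in Theorem 1 and $W=V^{(1)}-V^{(2)}$ in Theorem 2. In both cases $W=\sum_iW_i(s_i)$ with each $W_i$ coercive. Let $K=(d\kappa)^{C(D,r)}$ bound the coefficients of $W\circ g$. By linear programming, find a polynomial $\hat W(x)$ of degree at most $rD$, with coefficients in $[-K,K]$, that satisfies the following constraints.

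For Theorem 1, require

$$\big|\hat{\mathbb E}_1[x^\alpha\,\partial_a\hat W-\partial_ax^\alpha]\big|\le\eta^{1/2}\qquad(1\le a\le d,\ |\alpha|\le q). \tag{5}$$

For Theorem 2, consider triples $\omega=(v,\psi_1,\psi_2)$ consisting of a vector field and two functions on $\mathbb R^d$, all polynomial of degree at most $rD^2$. Identify $\omega$ with its coefficient vector, and define

$$\mathcal S\omega=\big(\hat{\mathbb E}_u[v\cdot\nabla x^\alpha-\psi_ux^\alpha]\big)_{u=1,2;\ |\alpha|\le q},\qquad \Pi=\eta(\eta\,\mathrm{Id}+\mathcal S^\top\mathcal S)^{-1}.$$

With $\mathcal R(\omega,F)=v\cdot\nabla F-\psi_1+\psi_2$, require

$$|\mathcal R(\omega,\hat W)|_*\le\eta^{2/5}\quad\text{for every column }\omega\text{ of }\Pi. \tag{6}$$

**Step 2: extract the features of slowest growth.** Let $\phi$ list the centered monomials $x^\alpha-\hat{\mathbb E}_1x^\alpha$ with $1\le|\alpha|\le D$. Let $\chi$ list all monomials of degree at most $rD/2$. Start with an empty list $z$ of features and with $\tau=\eta^{1/3}$.

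For $\rho=r,r-2,\dots,2$, perform the following round. Set

$$R=\tau^{-1/(rD)^2},\qquad \Sigma=\hat{\mathbb E}_1[\phi\phi^\top]+\tau^2\mathrm{Id},\qquad c_\beta=\hat{\mathbb E}_1[\phi\,z^\beta].$$

Maximize $\operatorname{tr}(\Sigma Q)$, to within $\tau$, over matrices $Q,Y\succeq0$ such that

$$\operatorname{tr}Q\le2\kappa^2,\qquad \operatorname{tr}Y\le R^3,\qquad Q\preceq\Sigma^{-1}, \tag{7}$$

$$\big|\,2dR^2+2\kappa R^{2-\rho}\hat W-\phi^\top Q\phi-\chi^\top Y\chi\,\big|_*\le\tau^{1/2}, \tag{8}$$

$$c_\beta^\top Qc_\beta\le\tau\qquad(|\beta|\le r/2). \tag{9}$$

Let the columns of $Z$ be an orthonormal basis for the eigenspaces of $Q^{1/2}\Sigma Q^{1/2}$ with eigenvalues above $1/2$. Append the features $Z^\top Q^{1/2}\phi$ to $z$. Replace $\tau$ by $\tau^\gamma$, where $\gamma=1/(2\,r!\,r^2D^2)$.

Eq. 8 bounds the new features on a region much larger than the bulk of the data. This forces them to be nearly linear in the sources whose energies have degree $\rho$, apart from a polynomial in the sources found earlier. Eq. 9 removes that polynomial. After the last round, the length of $z$ is the estimate of $n$. We denote the final value of $\tau$ by $\tau_*$.

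**Step 3: remove the rotation.** If a second class is available, let $H$ be the covariance matrix of $z(x)$ under $\hat{\mathbb E}_2$.

Under Theorem 1(i), use linear programming to find a polynomial $F$ in $n$ variables, of degree at most $r$ and with coefficients bounded by $\tau_*^{-1/2}$, such that $|F\circ z-\hat W|_*\le\tau_*^{1/2}$. Let $H=\nabla^2F(y)$ for an independent $y\sim N(0,\mathrm{Id})$.

In either case, output the coordinates of $z$ in an orthonormal eigenbasis of $H$.

## 6 CONCLUSION

For polynomial flows and source energies of fixed degree, nonlinear ICA reduces to linear ICA through a fixed number of convex programs. The remaining rotation is removed by non-Gaussianity or by one further class with distinct variance ratios. For polynomial embeddings with a polynomial left inverse, a second regular class that is broader in every source replaces volume preservation.

These are complexity results with large exponents, and we report no experiments. They do not cover general source densities, the exponential scalings used by Sorrenson et al. (2020), or manifold data with a single class. We leave these cases and the exact exponent in Theorem 3 open.

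## A PROOFS OF THE RECOVERY THEOREMS

We first prove two lemmas on polynomials, then analyze Steps 1 and 2, and finally deduce the theorems.

In this appendix, $a\lesssim b$ means $a\le(d\kappa)^Cb$ with $C=C(D,r)$, and $O(b)$ denotes an object of norm $\lesssim b$. All degrees are bounded in terms of $D$ and $r$. Hence coefficient vectors have dimension $\lesssim1$, and we may pass freely between their usual norms. Products, derivatives and compositions are bounded and Lipschitz, with constants $\lesssim1$, on polynomials of norm $\lesssim1$. In particular, $\|h\circ f\|\lesssim\|h\|$ and $\|h\circ g\|\lesssim\|h\|$.

We assume Eq. 4 with $\eta\le(d\kappa)^{-C'}$ for a sufficiently large $C'(D,r)$. For each of the finitely many pairs of exponents $a>b$ used below, a quantity $O(\eta^a)$ is then at most $\eta^b$.

We use three standard facts.

* A nonnegative univariate polynomial of degree at most $r$ is a sum of squares of polynomials of degree at most $r/2$.
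* If the eigenvalues of a symmetric matrix are $\theta$-separated, a symmetric perturbation of norm $\zeta$ moves each unit eigenvector, up to sign, by at most an absolute constant times $\zeta/\theta$ (Davis & Kahan, 1970).
* Rational linear programs are solvable in polynomial time. If the feasible set of a rational semidefinite program lies in a given ball of radius $a$ and contains a ball of radius $b$, then a feasible point within $\tau$ of optimal can be found in time polynomial in the input size, $\log a$, $\log(1/b)$ and $\log(1/\tau)$ (Grötschel et al., 1988).

### A.1 Lemmas on Polynomials

**Lemma 1.** *Let $h(s)=\sum_\alpha h_\alpha s^\alpha$ be a scalar or vector polynomial of bounded degree.*

*(a) If class $u$ is regular, then $|\mathbb E_uh|\lesssim\|h\|$ and $\|h\|^2\lesssim\mathbb E_u|h|^2$.*

*(b) For any $R_1,\dots,R_n>0$, we have $|h_\alpha|\prod_iR_i^{\alpha_i}\lesssim\sup\{|h(s)|:|s_i|\le R_i\text{ for all }i\}$.*

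**Proof.** It suffices to treat scalar $h$.

(a) A coercive $V$ satisfies $tV'(t)\ge t^2/\kappa-K_0$ for some $K_0\lesssim1$, because its leading term dominates for $|t|\ge r^2\kappa^2$. Under the density proportional to $e^{-V}$, integration by parts gives $\mathbb E[t^{2j+1}V'(t)]=(2j+1)\mathbb Et^{2j}$. Thus

$$\mathbb Et^{2j+2}\le\kappa(K_0+2j+1)\,\mathbb Et^{2j}.$$

All moments of bounded order are therefore $\lesssim1$, which proves the first bound.

Let $p=p(\cdot\mid u)$. The function $(-1)^{|\alpha|}\partial^\alpha p/p$ is a polynomial of bounded degree and norm $\lesssim1$. Integration by parts and Cauchy–Schwarz give $|\mathbb E_u\partial^\alpha h|\lesssim(\mathbb E_uh^2)^{1/2}$. Also,

$$\mathbb E_u\partial^\alpha h=\alpha!\,h_\alpha+\sum_{|\beta|>|\alpha|}O(1)\,h_\beta .$$

Downward induction over the boundedly many values of $|\alpha|$ gives $|h_\alpha|\lesssim(\mathbb E_uh^2)^{1/2}$.

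(b) Set the variables absent from $s^\alpha$ to zero and rescale the others to $[-1,1]$. At most $\deg h$ variables remain, so the claim follows from equivalence of norms in a space of bounded dimension. □

**Lemma 2.** *If $h(x)$ has degree at most $3rD^2$, then*

$$|h|_*\lesssim\|h\circ f\|+\eta\|h\|,\qquad \|h\circ f\|\lesssim|h|_*+\eta\|h\|.$$

**Proof.** Replacing $\hat{\mathbb E}_1$ by $\mathbb E_1$ changes $|h|_*$ by $O(\eta\|h\|)$. The first bound then follows from Lemma 1(a).

For the second, put $k=h\circ f$. The polynomial $k\circ g$ has degree at most $q$ and norm $\lesssim\|k\|$, and it equals $h$ on $f(\mathbb R^n)$. By Lemma 1(a),

$$\|k\|^2\lesssim\mathbb E_1[h(x)\,k(g(x))]\lesssim(|h|_*+\eta\|h\|)\,\|k\|.\qquad\square$$

### A.2 Lemmas on the Algorithm

**Lemma 3.** *Under the hypotheses of either theorem, the corresponding program of Step 1 is feasible. Every solution satisfies $\|\hat W\circ f-W-w_0\|\le\eta^{1/3}$ for a constant $w_0$ with $|w_0|\lesssim1$.*

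**Proof.** We show that $W\circ g$ is feasible, and that every solution satisfies

$$\|\nabla(\hat W\circ f-W)\|\lesssim\eta^{2/5}. \tag{10}$$

The lemma follows by taking $w_0$ to be the constant term of $\hat W\circ f-W$, which is $O(1)$ because $\|\hat W\|\lesssim1$.

*Setting of Theorem 1.* Since the Jacobian determinant is constant, the density of $x$ is proportional to $e^{-W\circ g}$. All moments of $x$ are finite, so integration by parts gives $\mathbb E_1[x^\alpha\partial_a(W\circ g)]=\mathbb E_1\partial_ax^\alpha$. Hence $W\circ g$ satisfies Eq. 5, with left side $O(\eta)$.

Any solution therefore has $|\partial_a(\hat W-W\circ g)|_*\le2\eta^{1/2}$. Lemma 2 and the chain rule give Eq. 10.

*Setting of Theorem 2.* For $\sigma\ge0$ we have $\sigma/(\eta+\sigma^2)\le\eta^{-1/2}$. Applying this to the singular values of $\mathcal S$ gives, for every $\omega$,

$$\|\Pi\omega\|\le\|\omega\|,\qquad |\mathcal S\Pi\omega|\le\eta^{1/2}\|\omega\|,\qquad \|\omega-\Pi\omega\|\le\eta^{-1/2}|\mathcal S\omega|. \tag{11}$$

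Let $\omega=(v,\psi_1,\psi_2)$ be a column of $\Pi$. Define polynomials in $s$ by

$$w=(J_gv)\circ f,\qquad h_u=w\cdot\nabla V^{(u)}-\operatorname{div}w-\psi_u\circ f .$$

Each $h_u$ has degree at most $3rD^3$. For any $k(s)$ of at most that degree, integration by parts in $s$ gives

$$\mathbb E_u[h_uk]=\mathbb E_u\big[v\cdot\nabla(k\circ g)-\psi_u\,(k\circ g)\big],$$

where the integrand on the right is evaluated at $x$. Since $\deg(k\circ g)\le q$, Eq. 4 and Eq. 11 bound the right side by $O(\eta^{1/2}\|k\|)$. Taking $k=h_u$ and using Lemma 1(a) gives $\|h_u\|\lesssim\eta^{1/2}$. The divergence cancels in the difference, so

$$\mathcal R(\omega,W\circ g)\circ f=h_1-h_2 .$$

By Lemma 2, $W\circ g$ satisfies Eq. 6.

Now let $\hat W$ be any solution. Consider the triples

$$\omega_i=\big((\partial_if)\circ g,\ (V_i^{(1)})'\circ g_i,\ (V_i^{(2)})'\circ g_i\big),\qquad \|\omega_i\|\lesssim1 .$$

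The first component $v_i$ satisfies $(v_i\cdot\nabla k)\circ f=\partial_i(k\circ f)$ for every $k(x)$. By integration by parts in $s_i$, the vector $\mathcal S\omega_i$ would vanish for exact moments. Thus $|\mathcal S\omega_i|\lesssim\eta$, and Eq. 11 gives $\|\omega_i-\Pi\omega_i\|\lesssim\eta^{1/2}$.

The vector $\Pi\omega_i$ is a combination of the columns of $\Pi$ with coefficients $O(1)$, and $\mathcal R$ is linear in $\omega$. Hence Eq. 6 gives $|\mathcal R(\omega_i,\hat W)|_*\lesssim\eta^{2/5}$. Finally,

$$\mathcal R(\omega_i,\hat W)\circ f=\partial_i(\hat W\circ f-W),$$

so Lemma 2 gives Eq. 10. □

We next analyze one round of Step 2. Put $\rho_i=\deg W_i$, and for the round with index $\rho$ let

$$I=\{i:\rho_i=\rho\},\qquad I_+=\{i:\rho_i>\rho\}.$$

In every round $\tau$ is a fixed positive power of $\eta$, and we have $\eta\le\tau^3$ and $R^4\le1/\tau$.

**Lemma 4.** *Suppose that at the start of the round $z$ has $|I_+|$ components of degree at most $D$, and that for some orthogonal matrix $U$,*

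$$\|z\|\lesssim1,\qquad \|z\circ f-Us_{I_+}\|\le\tau. \tag{12}$$

*Then the program of this round can be solved in polynomial time, and exactly $|I|$ features are appended. Afterwards Eq. 12 holds for $I_+\cup I$, with a new orthogonal matrix and with $\tau^\gamma$ in place of $\tau$.*

**Proof.** The matrix $\Sigma$ is positive definite, because it equals $\mathbb E_1[\phi\phi^\top]+\tau^2\mathrm{Id}+O(\tau^3)$. Let $e(x)$ denote the polynomial inside $|\cdot|_*$ in Eq. 8.

*Part 1: the true sources give a feasible point.* Choose $K_0\lesssim1$ such that $W_i(t)+K_0\ge t^{\rho_i}/(2\kappa)\ge0$ for all $i$ and $t$. Considering $|t|\le R$ and $|t|>R$ separately shows that $t^2\le R^2+R^{2-\rho}t^\rho$. Hence

$$R^2+2\kappa R^{2-\rho}(W_i(t)+K_0)-t^2\ge0\qquad(i\in I).$$

Add these polynomials, evaluated at $s_i$, to the nonnegative polynomials $2\kappa R^{2-\rho}(W_i(s_i)+K_0)$ for $i\notin I$. Also add the constant $(2d-|I|)R^2+2\kappa R^{2-\rho}(w_0-nK_0)$, which is positive because $R$ is large. Each summand is nonnegative and univariate, so

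$$2dR^2+2\kappa R^{2-\rho}(W+w_0)-|s_I|^2=\sum_jh_j(s)^2,\qquad \deg h_j\le r/2. \tag{13}$$

Taking $\mathbb E_1$ and using Lemma 1(a) gives $\sum_j\|h_j\|^2\lesssim R^2$. Thus $\sum_j(h_j\circ g)^2=\chi^\top Y_0\chi$ for some $Y_0\succeq0$ with $\operatorname{tr}Y_0\lesssim R^2$.

Write $g_I=G\phi+b$. Then $\|G\|_F\le\kappa$, $b=\hat{\mathbb E}_1g_I=O(\eta)$, and $G\Sigma G^\top=\mathrm{Id}+O(\tau^2)$. Consider any pair

$$Q=(1-\tau)G^\top G+Q',\qquad Y=Y_0+Y',\qquad 0\preceq Q',Y'\preceq\tau^2\mathrm{Id}.$$

We check the three constraints.

* The trace bounds in Eq. 7 hold. The operator norm of $\Sigma^{1/2}Q\Sigma^{1/2}$ is at most $1-\tau+O(\tau^2)\le1$, so $Q\preceq\Sigma^{-1}$.
* Eq. 13 and Lemma 3 give $\|e\circ f\|\lesssim\tau$. Also $\|e\|\lesssim R^2$. By Lemma 2, $|e|_*\lesssim\tau$, which gives Eq. 8.
* By Eq. 12 and independence, $Gc_\beta=\mathbb E_1[s_I(Us_{I_+})^\beta]+O(\tau)=O(\tau)$. Hence $c_\beta^\top Qc_\beta\lesssim\tau^2$, which gives Eq. 9.

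The feasible set therefore contains a ball of radius $\tau^2/2$, and it is bounded by Eq. 7. So the program can be solved in polynomial time. The pairs above have objective value at least $|I|-O(\tau)$, and hence the computed solution satisfies

$$\operatorname{tr}(\Sigma Q)\ge|I|-O(\tau). \tag{14}$$

*Part 2: feasible features grow slowly.* From now on $(Q,Y)$ is the computed solution. Put $k=Q^{1/2}\phi$ and $h=k\circ f$. By Eq. 7 we have $\|k\|,\|h\|\lesssim1$ and $\|e\|\lesssim R^3$. By Eq. 8 and Lemma 2, $\|e\circ f\|\lesssim\tau^{1/2}$.

Consider the box $\mathcal B=\{s:|s_i|\le R^{\rho/\rho_i}\text{ for all }i\}$. On $\mathcal B$, each monomial of degree at most $rD^2$ is bounded by $R^{r^2D^2/2}=\tau^{-1/2}$. Therefore $e\circ f$ and $\hat W\circ f-W$ take values $O(1)$ on $\mathcal B$, while $|W|\lesssim R^\rho$ there. Since $\chi^\top Y\chi\ge0$,

$$|h(s)|^2\le2dR^2+2\kappa R^{2-\rho}\hat W(f(s))-e(f(s))\lesssim R^2\qquad(s\in\mathcal B).$$

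Lemma 1(b) now gives

$$|h_\alpha|\lesssim R^{1-\mathrm{wt}(\alpha)},\qquad \mathrm{wt}(\alpha)=\sum_i\alpha_i\rho/\rho_i .$$

Each weight is a multiple of $1/r!$. So all coefficients of weight greater than 1 are $O(\xi)$, where

$$\xi=R^{-1/r!}=\tau^{2\gamma}\ge\tau^{1/2}.$$

A variable $s_i$ has weight greater than 1 if $\rho_i<\rho$, weight 1 if $i\in I$, and weight at least $2/r$ in all cases. A monomial of weight at most 1 is thus either a single $s_i$ with $i\in I$, or a monomial in $s_{I_+}$ of degree at most $r/2$. We obtain

$$h=Ls_I+a(s_{I_+})+O(\xi), \tag{15}$$

where $L=O(1)$ is a matrix and $a$ is a vector polynomial of degree at most $r/2$, which includes the constant term.

*Part 3: the earlier sources drop out.* Eq. 9 says that $|\hat{\mathbb E}_1[k\,z^\beta]|\le\tau^{1/2}$. By Eq. 4, Eq. 12, Eq. 15 and independence,

$$\mathbb E_1\big[a(s_{I_+})\,(Us_{I_+})^\beta\big]=O(\xi)\qquad(|\beta|\le r/2).$$

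Each component $a_l$ is a combination of the polynomials $(Us_{I_+})^\beta$ with coefficients $O(\|a_l\|)$. By Lemma 1(a), $\|a_l\|^2\lesssim\mathbb E_1a_l^2\lesssim\xi\|a_l\|$. When $I_+$ is empty, the same argument applies with $\beta=0$ alone. Hence $h=Ls_I+O(\xi)$.

*Part 4: all sources in $I$ are found.* Let $M=Q^{1/2}\Sigma Q^{1/2}$. Then

$$M=\mathbb E_1[hh^\top]+O(\tau^2)=LL^\top+O(\xi).$$

By Eq. 7, $M\preceq\mathrm{Id}$, so the $|I|$ eigenvalues of $L^\top L$ are at most $1+O(\xi)$. By Eq. 14 their sum is at least $|I|-O(\xi)$. Each is therefore $1+O(\xi)$. It follows that $M$ has $|I|$ eigenvalues $1+O(\xi)$, and its other eigenvalues are $O(\xi)$. So $Z$ has exactly $|I|$ columns.

Moreover,

$$(Z^\top L)(Z^\top L)^\top=Z^\top MZ+O(\xi)=\mathrm{Id}+O(\xi).$$

The square matrix $Z^\top L$ is thus within $O(\xi)$ of an orthogonal matrix $U'$. The appended features $Z^\top k$ have norm $\lesssim1$ and satisfy $Z^\top k\circ f=U's_I+O(\xi)$. The total error of the enlarged list is $O(\xi)$, which is at most $\xi^{1/2}=\tau^\gamma$. □

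### A.3 Proofs of Theorems 1 and 2

Eq. 12 holds trivially in the first round. By Lemmas 3 and 4, after $r/2$ rounds the list $z$ has exactly $n$ components, and

$$\|z\|\lesssim1,\qquad \|z\circ f-Us\|\le\tau_*=\eta^{\gamma^{r/2}/3} \tag{16}$$

for an orthogonal $U$. This finds $n$ and gives the sources up to rotation.

*Two classes.* The class 2 moments of $s$ up to order $4D^2$ are $O(1)$. This follows from Hölder's inequality in Theorem 1(ii) and from Lemma 1(a) in Theorem 2. Hence Eq. 4 and Eq. 16 give

$$H=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top+O(\tau_*).$$

The $\lambda_i$ are $1/\kappa$-separated, so the eigenvectors of $H$ are within $O(\tau_*)$ of the columns of $U$, up to order and sign. The output therefore satisfies $\|\hat g\circ f-Ps\|\lesssim\tau_*$ for a signed permutation $P$.

*One class.* By Lemmas 2 and 3 and Eq. 16, the polynomial $F_0(y)=W(U^\top y)+w_0$ is feasible in Step 3. For any feasible $F$, Eq. 16 gives

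$$\|F\circ z\circ f-F(Us)\|\lesssim\|F\|\,\tau_*\lesssim\tau_*^{1/2}.$$

Lemmas 2 and 3 then give $\|F-F_0\|\lesssim\tau_*^{1/2}$. Put $t=U^\top y$, which is standard Gaussian conditionally on the samples. With probability at least $1-\delta/4$ we have $|y|^2\le4n/\delta$, and in that case

$$H=U\operatorname{diag}\big(W_1''(t_1),\dots,W_n''(t_n)\big)U^\top+O(\tau_*^{1/2}\delta^{-r}).$$

Fix $i\ne j$. By condition (i), one of the two polynomials, say $W_i''$, is nonconstant, and its leading coefficient is at least $1/\kappa$. Condition on $t_j$ and let $\theta\le1/\kappa$. If $|W_i''(t_i)-W_j''(t_j)|\le\theta$, then $t_i$ is within $(\kappa\theta)^{1/r}$ of one of the at most $r$ complex roots of $W_i''-W_j''(t_j)$. This event has probability at most $r(\kappa\theta)^{1/r}$.

Take $\theta=\kappa^{-1}(\delta/(2rn^2))^r$. With probability at least $1-\delta/4$, all the diagonal entries are $\theta$-separated. The eigenvector bound then gives $\|\hat g\circ f-Ps\|\lesssim\tau_*^{1/2}\delta^{-2r}$.

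*Samples and time.* By Lemma 1(a), each of these coefficient bounds implies the same bound in $L^2$, up to a factor $\lesssim1$. So Eq. 3 holds once $\eta\le(\varepsilon\delta/(d\kappa))^{C''}$ for a suitable $C''(D,r)$.

There are $\lesssim1$ required monomials, and each has variance $\lesssim1$. By Chebyshev's inequality, $O(\eta^{-2}\delta^{-1})$ samples per class give Eq. 4 with probability at least $1-\delta/2$. For $r=2$, Eq. 16 reads $\tau_*=\eta^{1/(48D^2)}$, which gives the sample bound stated after Theorem 3.

The moments may be rounded to rationals, and $\eta$ may be chosen as a power of 2 that makes all thresholds rational. The algorithm solves boundedly many linear and semidefinite programs of size $\lesssim1$. Square roots and eigenspaces are needed only to accuracy $\eta$, and every eigenspace used is separated by an inverse polynomial gap. The total time is therefore $(d\kappa/(\varepsilon\delta))^{C(D,r)}$. □

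## B PROOF OF THE LOWER BOUND

Here all constants depend only on $D$. We truncate the classical factorization of a rotation into three shears (Paeth, 1986). Write $D=2m+2$, let $b(t)=2t\sum_{j=0}^{m-1}(-t^2)^j$, and put

$$A(t)=\begin{pmatrix}1&-t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\b&1\end{pmatrix}\begin{pmatrix}1&-t\\0&1\end{pmatrix}=\begin{pmatrix}1-tb&t^2b-2t\\b&1-tb\end{pmatrix}.$$

If $b$ were replaced by $2t/(1+t^2)$, this matrix would be a rotation. The two choices differ by a term of order $t^{2m+1}$ at zero. Hence the polynomial matrix $A^\top A-\mathrm{Id}$ is divisible by $t^{D-1}$.

For small $\theta>0$, define

$$g_\theta(x)=\big(A(\theta x_3)(x_1,x_2)^\top,\ x_3\big).$$

Since $\det A=1$, this map preserves volume. Both it and its inverse are polynomials of degree $D$ with bounded coefficients.

**Two models.** In both models the class 1 sources are standard Gaussian. Let $y\sim N(0,\operatorname{diag}(2,3,4))$.

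* In model 0, $f=\mathrm{id}$ and the class 2 sources are $y$.
* In model 1, $f=g_\theta^{-1}$ and the class 2 sources are $g_\theta(y)$.

The diagonal entries of $A$ are even in $t$ and the off-diagonal entries are odd. So the components of $g_\theta(y)$ are centered and uncorrelated. Their variances tend to $2,3,4$ as $\theta\to0$, and their moments of each fixed order are bounded. For small $\theta$, both models therefore satisfy Theorem 1(ii) with a fixed $\kappa$.

**The data distributions are close.** The class 2 data have the same law in both models. The class 1 densities satisfy $p_1=p_0e^{-\Delta}$, where $\Delta=(|g_\theta(x)|^2-|x|^2)/2$ is $\theta^{D-1}$ times a polynomial of bounded degree and bounded coefficients. Hence

$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le\frac14\int\Delta^2(p_0+p_1)\le C\theta^{2(D-1)}.$$

Squared Hellinger distance is subadditive over independent samples. With $N$ samples per class, the total variation distance between the two experiments is therefore at most $(CN)^{1/2}\theta^{D-1}$.

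**No output is accurate for both models.** Suppose that one measurable $\hat g$ satisfies Eq. 3 in both models, with orthogonal matrices $P_0$ and $P_1$. Then

$$\int|P_0x-P_1g_\theta(x)|^2\min(p_0,p_1)\,dx\le4\varepsilon^2 .$$

On $[-1,1]^3$ both densities are bounded below by a positive constant. The quadratic part of $g_\theta$ is $2\theta(-x_2x_3,\ x_1x_3,\ 0)$, and $P_1$ preserves its coefficient norm. By equivalence of norms on polynomials of degree at most $D$, the integral is at least $c_1\theta^2$ for a constant $c_1>0$. Choosing $\theta=3\varepsilon/\sqrt{c_1}$ gives a contradiction.

For this $\theta$, the two sets of successful outputs are disjoint. Success with probability at least $2/3$ in both models then requires total variation distance at least $1/3$. This forces $N\ge c\,\varepsilon^{-2(D-1)}$ and proves Theorem 3. □
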